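# A Direct Proof of the Improved Linear Convergence of Scaled Proximal Gradient Methods for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Tang and Yang proved that the scaled proximal gradient method for multiobjective optimization (SPGMO) approaches a Pareto solution at the linear rate $\sqrt{1-\min_i\mu_i/L_i}$. We derive this theorem from the definitions in one chain of two inequalities. The only property of the new iterate used in the chain is that no point lowers all the model functions at once. Multipliers, subgradients, minimax theorems and the customary fundamental inequality are not needed. The same estimate shows that the limit exists and is Pareto optimal, so the analysis of Pareto critical points is not needed either. As supplements, we show that the step lengths contract by the sharp factor $1-\min_i\mu_i/L_i$, and we give a short self-contained proof of the accelerated linear rate.

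**Keywords** Multiobjective optimization · Proximal gradient method · Linear convergence · Acceleration

**Mathematics Subject Classification** 90C29 · 90C30

## 1 Introduction

A multiobjective optimization problem asks for points at which several conflicting criteria cannot be improved together. Descent methods, such as that of Fliege and Svaiter [7], seek these points by minimizing the largest of several local models at each iteration. Tanabe et al. [12] extended this approach to the composite problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m,\tag{MCOP}$$

where $f_i:\mathbb R^n\to\mathbb R$ is differentiable and $g_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. When each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, the linear rate of their method depends on $\min_i\mu_i/\max_iL_i$ [13]. Chen, Tang and Yang [5] divided the $i$-th model by $L_i$. Their main theorem [5, Theorem 4.1] states that the resulting method, SPGMO, reduces the distance to a Pareto solution by the factor $\sqrt{1-\min_i\mu_i/L_i}$ at every step.

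The existing proofs of such rates that we know have two stages. The first establishes a *fundamental inequality*, which compares an aggregate of the objectives at the new iterate and at an arbitrary point. Tanabe et al. [13, Lemma 5.2] obtain it from the multipliers and subgradients in the optimality condition of the subproblem, and [5] defers to their argument. The majorization-minimization analysis of smooth problems in [6, Lemma 3.1] uses Sion's minimax theorem, and Nguyen [11] uses strong duality. The most economical version, and the closest to our argument, is that of Miyazaki, Ito and Yagishita [9, Lemma 3.2] for convex objectives. It avoids multipliers by applying a quadratic growth theorem to the maximum of the models, and it adapts readily to strong convexity.

The second stage supplies the Pareto solution at which this inequality is evaluated. One proves that accumulation points are Pareto critical, and then that critical points are Pareto optimal; see [13, Theorem 5.3], which relies on [12], and [6, Theorems 3.1–3.3]. This suggests a question: can the theorem be proved without either stage?

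We show that it can. Our contributions are the following.

(i) We prove the main theorem of [5], with the same hypotheses and constant, in a single display. The idea is to compare the new iterate only with points that dominate it. For such points all the models obey one common bound, so the objectives never have to be aggregated.

(ii) We deduce from that display that the level sets of the iterates shrink to one point, which is then automatically a Pareto solution.

(iii) We add two results that the main proof does not use: a sharp contraction of the step lengths, and a multiplier-free proof of the accelerated linear rate [5, Theorem 6.2].

Section 2 fixes the notation, and Section 3 recalls the method and the theorem. Section 4.1 contains the whole proof, and Section 4.2 treats the step lengths. Section 5 concerns acceleration, and Section 6 concludes.

## 2 Preliminaries

We use the Euclidean norm and write $[m]:=\{1,\dots,m\}$. The relation $u\preceq v$ means that $u_i\le v_i$ for all $i\in[m]$. Let $D$ be the convex set on which all the $F_i$ are finite, and let $\mathcal L_F(c):=\{x:F(x)\preceq c\}$ for $c\in\mathbb R^m$.

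**Definition 2.1** A point $x^*\in D$ is a *Pareto solution* of (MCOP) if $F(x)\preceq F(x^*)$ implies $F(x)=F(x^*)$.

**Definition 2.2** A differentiable function $h$ is *$\mu$-strongly convex and $L$-smooth* if, for all $x,z\in\mathbb R^n$,

$$\frac\mu2\|z-x\|^2\le h(z)-h(x)-\langle\nabla h(x),z-x\rangle\le\frac L2\|z-x\|^2 .$$

From now on, each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth with $\mu_i>0$, and

$$q:=\min_{i\in[m]}\frac{\mu_i}{L_i}\in(0,1].$$

Suppose that $M:D\to\mathbb R$ is the sum of a convex function and $\frac12\|\cdot-y\|^2$ for some $y$. Convexity and expansion of the square give, for $p,z\in D$ and $t\in(0,1)$,

$$\frac{M(p+t(z-p))-M(p)}{t}\le M(z)-M(p)-\frac{1-t}{2}\|z-p\|^2.\tag{1}$$

## 3 Scaled proximal gradient method for MCOPs

At $x^k\in D$, the scaled model of the $i$-th objective is

$$M_i^k(z):=\frac{\langle\nabla f_i(x^k),z-x^k\rangle+g_i(z)-g_i(x^k)}{L_i}+\frac12\|z-x^k\|^2 .$$

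Dividing the inequalities of Definition 2.2 by $L_i$ gives

$$0\le M_i^k(z)-\frac{F_i(z)-F_i(x^k)}{L_i}\le\frac{1-q}{2}\|z-x^k\|^2\qquad(z\in D).\tag{2}$$

> **Algorithm 1** (SPGMO [5]). Choose $x^0\in D$. For $k=0,1,\dots$, set
> $$x^{k+1}:=\operatorname*{arg\,min}_{z\in\mathbb R^n}\ \max_{i\in[m]}M_i^k(z).$$

The function being minimized is proper, lower semicontinuous and strongly convex, so $x^{k+1}\in D$ is well defined. In [5] the method stops when $x^{k+1}=x^k$. We omit this test, since the sequence is constant from then on.

The result to be proved is the following.

**Theorem 3.1** (Theorem 4.1 of [5]) *Let $\{x^k\}$ be produced by Algorithm 1, and let $x^*$ be a Pareto solution with $F(x^*)\preceq F(x^k)$ for every $k$. Then, for every $k\ge0$,*

$$\|x^{k+1}-x^*\|\le\sqrt{1-\min_{i\in[m]}\frac{\mu_i}{L_i}}\;\|x^k-x^*\|.$$

## 4 Linear convergence of SPGMO

### 4.1 A direct proof

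Assertion (i) below, with $z=x^*$, is Theorem 3.1. Assertion (ii) supplies the point $x^*$, whose existence that theorem presupposes.

**Theorem 4.1** *The iterates of Algorithm 1 have the following properties.*

(i) *If $F(z)\preceq F(x^{k+1})$, then $\|x^{k+1}-z\|\le\sqrt{1-q}\,\|x^k-z\|$.*

(ii) *Exactly one point $x^*$ satisfies $F(x^*)\preceq F(x^k)$ for every $k$. It is a Pareto solution, and $x^k\to x^*$.*

*Proof* (i) Write $p:=x^{k+1}$. For every $i\in[m]$ and $t\in(0,1)$,

$$
\begin{aligned}
\frac{M_i^k(p+t(z-p))-M_i^k(p)}{t}
&\le M_i^k(z)-M_i^k(p)-\frac{1-t}{2}\|z-p\|^2\\
&\le\frac{1-q}{2}\|z-x^k\|^2-\frac{1-t}{2}\|z-p\|^2 .
\end{aligned}\tag{3}
$$

The first inequality is (1). The second uses the upper bound of (2) at $z$, its lower bound at $p$, and $F_i(z)\le F_i(p)$. The last expression does not depend on $i$. It cannot be negative, for then moving from $p$ to $p+t(z-p)$ would lower every model, whereas $p$ minimizes their maximum. Letting $t\downarrow0$ proves (i).

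(ii) Since $\max_iM_i^k(x^{k+1})\le\max_iM_i^k(x^k)=0$, inequality (2) gives $F(x^{k+1})\preceq F(x^k)$. The nonempty closed sets $S_k:=\mathcal L_F(F(x^k))$ are therefore nested. By (i) and the triangle inequality, every $z\in S_1$ satisfies $(1-\sqrt{1-q})\|z-x^0\|\le\|x^1-x^0\|$. Hence $S_1$ is compact and $\bigcap_kS_k\neq\emptyset$.

By (i), the sequence $\{x^k\}$ converges to *every* point of this intersection, which is thus a single point $x^*$. Any $z$ with $F(z)\preceq F(x^*)$ also lies in the intersection, so $z=x^*$. Therefore $x^*$ is a Pareto solution. ∎

**Remark 4.1** We comment on the origin and scope of the argument.

(i) The ingredients are classical. Bounds like (2) underlie majorization-minimization analyses [6, 8], and letting $t\downarrow0$ in (1) is the usual proof of the quadratic growth theorem invoked in [9]. The route of [9] applies that theorem to $\max_iM_i^k$, converts the result into a bound on $\min_i(F_i(x^{k+1})-F_i(z))$, and would then specialize $z$. Inserting the dominance of $z$ at the start replaces these steps by (3). For the one-step estimate, the gain over [9] is thus a shortening, while the gain over [5, 6, 11, 13] is the removal of duality. Assertion (ii) replaces the criticality analysis entirely.

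(ii) The proof of (i) applies whenever no point of $D$ makes all the $M_i^k$ strictly smaller than they are at $x^{k+1}\in D$. It therefore covers any weakly Pareto solution of the vector subproblem, however it is computed. Assertion (ii) then holds as long as $F(x^{k+1})\preceq F(x^k)$ for all $k$. This kind of selection rule, and the set $\bigcap_kS_k$, are familiar from the vector proximal point method [2, 3].

(iii) Replacing every $L_i$ by a common $\ell\ge\max_iL_i$ recovers the factor $\sqrt{1-\min_i\mu_i/\ell}$ of [13] for the unscaled method.

### 4.2 Contraction of the step lengths

The two supplementary results use quadratic growth in its standard form [1, Theorem 5.25].

**Lemma 4.1** *If $M$ is as in (1) and $p$ minimizes $M$ on $D$, then $M(z)\ge M(p)+\frac12\|z-p\|^2$ for all $z\in D$.*

*Proof* The left side of (1) is nonnegative. Let $t\downarrow0$. ∎

The next result shows that, over many iterations, the factor $\sqrt{1-q}$ improves to $1-q$. For $m=1$ this is known; see Taylor et al. [15] and Zhang and Zhang [17].

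**Proposition 4.1** *The iterates of Algorithm 1 satisfy, for every $k\ge0$,*

$$\|x^{k+2}-x^{k+1}\|\le(1-q)\|x^{k+1}-x^k\|,\qquad \|x^k-x^*\|\le\frac{(1-q)^k}{q}\|x^1-x^0\|.$$

*Proof* Write $p:=x^{k+1}$ and $z:=x^{k+2}$. The function $h_i:=\frac12\|\cdot\|^2-f_i/L_i$ is convex and $(1-q)$-smooth. A convex $L$-smooth function on $\mathbb R^n$ has an $L$-Lipschitz gradient [10, Theorem 2.1.5], so

$$\|\nabla h_i(p)-\nabla h_i(x^k)\|\le(1-q)\|p-x^k\|.$$

On $D$, the difference $M_i^k-M_i^{k+1}$ agrees with an affine function whose gradient is $\nabla h_i(p)-\nabla h_i(x^k)$. Moreover, $M_i^{k+1}(p)=0$ for all $i$, so Lemma 4.1 for $\max_iM_i^{k+1}$ gives $M_i^{k+1}(z)\le-\frac12\|z-p\|^2$. Applying Lemma 4.1 to $\max_iM_i^k$, we obtain

$$\frac12\|z-p\|^2\le\max_{i\in[m]}\{M_i^k(z)-M_i^k(p)\}\le(1-q)\|p-x^k\|\,\|z-p\|-\frac12\|z-p\|^2 .$$

This is the first assertion. Summing the step lengths from index $k$ onward gives the second. ∎

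**Example 4.1** Take $n=2$, $f_i(x)=\frac12(\mu_ix_1^2+L_ix_2^2)$, $g_i=0$ and $x^0=(1,0)$. Then $x^k=((1-q)^k,0)$ and $x^*=0$, so both bounds of Proposition 4.1 are attained.

## 5 Scaled proximal gradient method with Nesterov's acceleration

### 5.1 The accelerated method

Set $\theta:=\sqrt q$. For strongly convex problems, the accelerated method of [5] scales the subproblem of Tanabe et al. [14] and uses constant momentum.

> **Algorithm 2** (ASPGMO [5]). Choose $x^{-1}=x^0\in D$. For $k=0,1,\dots$, set
> $$y^k:=x^k+\frac{1-\theta}{1+\theta}(x^k-x^{k-1}),\qquad x^{k+1}:=\operatorname*{arg\,min}_{z\in\mathbb R^n}\Big\{\psi_k(z)+\frac12\|z-y^k\|^2\Big\},$$
> where
> $$\psi_k(z):=\max_{i\in[m]}\frac{f_i(y^k)+\langle\nabla f_i(y^k),z-y^k\rangle+g_i(z)-F_i(x^k)}{L_i}.$$

Progress is measured by the merit function $u_0^L$, given at the iterates by

$$u_0^L(x^k):=\sup_{z\in D}\sigma_k(z),\qquad\sigma_k(z):=\min_{i\in[m]}\frac{F_i(x^k)-F_i(z)}{L_i}.$$

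### 5.2 Convergence analysis

For $z\in D$, define

$$w^k:=(1-\theta)x^k+\theta z,\qquad E_k(z):=\sigma_k(z)+\frac12\|w^{k-1}-x^k\|^2 .$$

Up to the factor $(1-\theta)^{-k}$, this is the Lyapunov function of [5], from which the splitting behind (6) is also taken. We test the subproblem directly at $w^k$, as is done for a single objective in [4, 16]. One inequality, (4), then replaces the two one-step estimates and the level set lemma that [5] draws from [14]. A multiplier version of (4) appears in [11], and a smooth minimax precursor in [10, Section 2.3].

**Theorem 5.1** (Theorem 6.2 of [5]) *Let $R$ be the diameter of $\mathcal L_F(F(x^0))$. For all $k\ge0$ and $z\in D$, the iterates of Algorithm 2 satisfy $E_{k+1}(z)\le(1-\sqrt q)E_k(z)$ and*

$$u_0^L(x^k)\le(1-\sqrt q)^k\Big(u_0^L(x^0)+\frac q2R^2\Big).$$

*Proof* By smoothness, $(F_i(x^{k+1})-F_i(x^k))/L_i$ is at most the optimal value of the subproblem. Lemma 4.1 therefore gives, for all $i\in[m]$ and $w\in D$,

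$$\frac{F_i(x^{k+1})-F_i(x^k)}{L_i}+\frac12\|w-x^{k+1}\|^2\le\psi_k(w)+\frac12\|w-y^k\|^2 .\tag{4}$$

Strong convexity gives $\psi_k(z)\le-\sigma_k(z)-\frac q2\|z-y^k\|^2$ on $D$, and in particular $\psi_k(x^k)\le0$. Since $\psi_k$ is convex,

$$\psi_k(w^k)\le-\theta\sigma_k(z)-\frac{\theta q}2\|z-y^k\|^2 .\tag{5}$$

From $(1+\theta)y^k=2x^k-(1-\theta)x^{k-1}$ we get

$$w^k-y^k=(1-\theta)(w^{k-1}-x^k)+\theta\cdot\theta(z-y^k).$$

Convexity of the squared norm then yields

$$\frac12\|w^k-y^k\|^2\le\frac{1-\theta}2\|w^{k-1}-x^k\|^2+\frac{\theta q}2\|z-y^k\|^2 .\tag{6}$$

In (4), take $w=w^k$ and an index $i$ attaining $\sigma_k(z)$. The first term of (4) is then at least $\sigma_{k+1}(z)-\sigma_k(z)$. Inserting (5) and (6) gives $E_{k+1}(z)\le(1-\theta)E_k(z)$. Consequently,

$$\sigma_k(z)\le(1-\theta)^kE_0(z)\le(1-\theta)^k\Big(u_0^L(x^0)+\frac q2\|z-x^0\|^2\Big).\tag{7}$$

Next take $w=x^k$ in (4). Since $\psi_k(x^k)\le0$ and $\|x^k-y^k\|\le\|x^k-x^{k-1}\|$, the quantity $F_i(x^k)/L_i+\frac12\|x^k-x^{k-1}\|^2$ is nonincreasing in $k$. Hence $F(x^k)\preceq F(x^0)$.

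Because $\sigma_k(x^k)=0$, the supremum defining $u_0^L(x^k)$ may be restricted to points with $\sigma_k(z)\ge0$. These satisfy $F(z)\preceq F(x^k)\preceq F(x^0)$, so $\|z-x^0\|\le R$, and (7) gives the stated bound. ∎

## 6 Conclusions

The improved linear convergence of SPGMO has an elementary explanation. If a point dominating the new iterate violated the contraction estimate, a short step toward it would lower every model. The same estimate identifies the limit and proves its Pareto optimality.

Two questions are left open here.

- Proposition 4.1 gives the factor $1-q$ for consecutive step lengths. We do not know whether $\|x^{k+1}-x^*\|\le(1-q)\|x^k-x^*\|$ holds at every iteration when $m\ge2$.
- We have not revisited the results of [5] on line search, linear objectives and merely convex problems. Its treatment of linear objectives estimates multipliers explicitly, and it would be useful to know whether an argument like (3) can replace those estimates.
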